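\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,tikz,cite}

\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newenvironment{pf}{\noindent{\bfseries Proof:}}{\hfill\rule{2mm}{2mm}\medbreak}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf A Short Proof of the Combinatorial Characterization\\
for Global Identifiability of Separable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Legat and Hendrickx characterized the generic global identifiability of
separable networks by signed counts of collections of walks. Their theorem
concerns the scalar (single-frequency) model, with generic edge weights and
with as many unknown edges as excitation--measurement pairs.

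We give a short self-contained proof of this theorem. One identity for the
adjugate matrix shows that identifiability and the counting condition both
express the nonvanishing of the same polynomial. The proof uses no theory of
local identifiability, no convergence of series and no analytic functions. It
also shows that, for $n$ nodes and $m$ unknown edges, only monomials of degree
at most $m(n-2)$ need be examined, so that a finite enumeration decides the
condition.
\end{abstract}

\section{INTRODUCTION}

A dynamical network is a directed graph with a linear system on each edge. It
is identifiable if its unknown edges are determined by the response of the
measured nodes to the excited ones. This paper gives a simpler proof of the
main theorem of \cite{LH23}, which decides this question for separable networks
by counting walks.

\subsection{Problem Statement}

The signals $w$ at the $n$ nodes, the excitations $e$ and the measurements $y$
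satisfy
\begin{equation*}
  w = Gw + Be, \qquad y = Cw .
\end{equation*}
The entry $G_{ij}$ is the weight of the edge $j\to i$, and is zero if the graph
has no such edge. The matrix $B$ consists of the columns of the identity
indexed by the set $\mathcal B$ of $n_B$ excited nodes. The matrix $C$ consists
of the rows of the identity indexed by the set $\mathcal C$ of $n_C$ measured
nodes.

The graph is given, and each edge is either known or unknown. We collect the
known weights in a vector $x$ and the $m\ge 1$ unknown weights in a vector
$u=(u_\alpha)$, and write $G=(x,u)$. The problem is to recover $u$ from $x$ and
from the \emph{data} $C(I-G)^{-1}B$.

\subsection{State of the Art}

When every node is excited, generic identifiability is characterized by
vertex-disjoint paths \cite{HGB19}. Partial excitation and measurement were
considered in \cite{BGH19}. In that setting Legat and Hendrickx gave a rank
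test for \emph{local} identifiability \cite{LH20}. They then introduced the
decoupled network and expanded the determinant in its rank test by the Leibniz
formula \cite{LH21}. Hansson has recently shown that generic local
identifiability does not imply generic global identifiability for arbitrary
graphs \cite{Han26}.

Separable networks, and the characterization proved here, are due to Legat and
Hendrickx \cite[Theorem 4.1]{LH23}. Their proof has four stages.
\begin{enumerate}
\item[(a)] It imports the test of \cite{LH20}, which rests on a
  Kronecker-product formula for a Jacobian $K$, on the rank theorem for
  manifolds and on the generic rank of analytic maps.
\item[(b)] It inverts a block matrix to show that local and global
  identifiability coincide on separable networks.
\item[(c)] It expands $\det K$ by the Leibniz formula and a convergent Neumann
  series, and regroups the terms by monomial.
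\item[(d)] It concludes that this sum, which is infinite in general, is
  generically nonzero exactly when one of its coefficients is nonzero.
\end{enumerate}
The subject is developed further in the manuscript \cite{LH24} and the thesis
\cite{Leg25}. We have not examined their full texts, and our comparisons are
with \cite{LH23}.

In this paper we work with the numerators of the data, which are polynomials.
Stages (a) and (b) are replaced by one linear system, and no series is ever
evaluated at a point. Stage (d) becomes the fact that a nonzero
\emph{polynomial} is nonzero almost everywhere. We keep the Leibniz expansion
of \cite{LH21,LH23}, which is where the signs in the statement come from. The
linearity of the data in $u$ is also already visible in stage (b).

The tool is classical. Expressing a formal series of walks through the adjugate
is the transfer-matrix method \cite[Section 4.7]{Sta12}. Formal walk series are
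used to study minors in \cite{STD10,Tal12}, and adjugates with indeterminate
entries are used for network identifiability in \cite{WTC18}. Our contribution
is to reduce the whole theorem to this tool.

\subsection{Framework}

\noindent\textbf{Assumptions:} We adopt the setting of \cite{LH23}.
\begin{itemize}
\item The weights are complex numbers, namely the values of the transfer
  functions at one frequency. Noise is not used.
\item There are as many unknown edges as pairs
  $p=(b,c)\in\mathcal B\times\mathcal C$, that is, $m=n_Bn_C$.
\item The matrix $G$ is \emph{admissible}: its edge weights are nonzero and its
  spectral radius is less than one.
\end{itemize}
The admissible matrices form a nonempty open set on which $\det(I-G)\neq0$. The
proof of the main theorem uses nothing else about them.

\medskip
\noindent\textbf{Genericity:} A property holds \emph{generically}, or at
\emph{almost all} $G$, if it holds at all admissible $G$ outside a set of lower
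dimension. All the weights vary here, including the known ones. The zero set of
a nonzero polynomial has lower dimension, and a nonempty open set does not.

\section{IDENTIFIABILITY}

\begin{definition}
A network is \emph{globally identifiable} at an admissible $G=(x,u)$ if no
admissible $(x,\tilde u)$ with $\tilde u\neq u$ has the same data as $G$. It is
\emph{locally identifiable} at $G$ if this holds for the $\tilde u$ in some
neighborhood of $u$.
\end{definition}

\medskip
Local identifiability and the next construction \cite{LH21,LH23} play no part
in the proof of the main theorem. They are needed only for its application to
arbitrary graphs, Corollary~\ref{cor:any}.

\medskip
\begin{definition}\label{def:dec}
The \emph{decoupled network} of a network consists of two copies of its graph,
one excited at $\mathcal B$ and the other measured at $\mathcal C$. All edges
inside the copies are known and have independent weights. For each unknown edge
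$j\to i$ of the original network, an unknown edge goes from $j$ in the excited
copy to $i$ in the measured copy.
\end{definition}

\section{SEPARABLE NETWORKS}

\begin{definition}[\cite{LH23}]
A network is \emph{separable} if its nodes split into an excited side
containing $\mathcal B$ and a measured side containing $\mathcal C$, so that
each known edge stays within one side and each unknown edge goes from the
excited side to the measured side.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,thick,every node/.style={draw,circle,inner sep=2pt}]
  \node (a) at (0,1.1) {1};
  \node (b) at (0,0) {2};
  \node (c) at (0,-1.1) {3};
  \node (d) at (2.8,0) {4};
  \draw (a) to[bend left] (b);
  \draw (b) to[bend left] (a);
  \draw (c) to[bend left] (b);
  \draw (b) to[bend left] (c);
  \draw[dashed] (b) -- (d);
\end{tikzpicture}
\caption{A separable network with sides $\{1,2,3\}$ and $\{4\}$. Node 2 is
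excited, node 4 is measured, and the dashed edge is unknown.}
\label{fig:ex}
\end{figure}

A \emph{walk} is a sequence of consecutive edges, with repetitions allowed
(walks are called paths in \cite{LH23}). We use separability through two facts.
\begin{enumerate}
\item[(S1)] A walk from $\mathcal B$ to $\mathcal C$ takes exactly one step
  along an unknown edge, since it must change sides and cannot return.
\item[(S2)] The polynomial $d=\det(I-G)$ depends only on $x$, since $I-G$ is
  block triangular with $u$ in the off-diagonal block. Its constant term is
  $1$.
\end{enumerate}

We now regard the weights as indeterminates. Infinite sums are formal power
series: they are added and multiplied coefficient by coefficient, and each
coefficient is a finite sum.

For a walk $\omega$, let $\mu(\omega)$ be the product of the weights of its
\emph{known} edges, counted with multiplicity. For a pair $p=(b,c)$ and an
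unknown edge $\alpha$, let $W(p,\alpha)$ be the set of walks from $b$ to $c$
through $\alpha$. Fix an order on the pairs and an order on the unknown edges,
and define the $m\times m$ matrix $L$ by
\begin{equation}\label{eq:L}
  L_{p\alpha} = d \sum_{\omega\in W(p,\alpha)} \mu(\omega).
\end{equation}

\begin{proposition}\label{prop:L}
Consider a separable network with $m=n_Bn_C$. The entries of $L$ are
polynomials in $x$, and the network is globally identifiable at an admissible
$(x,u)$ if and only if $\det L(x)\neq0$.
\end{proposition}

\medskip
\begin{pf}
Multiplying the telescoping identity $(I-G)\sum_{k\ge0}G^k=I$ on the left by
the adjugate of $I-G$ gives
\begin{equation*}
  \adj(I-G) = d\sum_{k\ge0}G^k .
\end{equation*}
By the rule for matrix products, $(G^k)_{cb}$ is the sum, over the walks of
length $k$ from $b$ to $c$, of the products of their weights. By (S1) we can
sort these walks by their unknown edge, so for $p=(b,c)$,
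\begin{equation}\label{eq:adj}
  \adj(I-G)_{cb} = \sum_\alpha L_{p\alpha}\,u_\alpha .
\end{equation}
By (S2), $L$ does not involve $u$. Thus $L_{p\alpha}$ is the coefficient of
$u_\alpha$ in the polynomial on the left, and is itself a polynomial.

We may therefore substitute numbers in \eqref{eq:adj}. Since
$(I-G)^{-1}=\adj(I-G)/d$, the data at an admissible $(x,u)$ are the entries of
the vector
\begin{equation*}
  L(x)\,u\,/\,d(x).
\end{equation*}
If $L(x)$ is invertible, they determine $u$. Otherwise take $\delta\neq0$ in
its kernel. For all small $\varepsilon\neq0$, the point
$(x,u+\varepsilon\delta)$ is admissible and has the same data.
\end{pf}

\section{COMBINATORIAL CHARACTERIZATION}

\begin{definition}[\cite{LH23}]
A \emph{bijective collection} $\pi$ consists of a bijection $\sigma$ from the
unknown edges to $\mathcal B\times\mathcal C$ and a walk
$\omega_\alpha\in W(\sigma(\alpha),\alpha)$ for each unknown edge $\alpha$. Its
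sign $\sgn(\pi)$ is the sign of $\sigma$ with respect to the fixed orders, and
its monomial is $\mu(\pi)=\prod_\alpha\mu(\omega_\alpha)$. The
\emph{repetition} of a monomial $\mu$ is
\begin{equation*}
  r(\mu)=\sum_{\pi:\ \mu(\pi)=\mu}\sgn(\pi).
\end{equation*}
\end{definition}

\medskip
This sum is finite, because the walks of such a $\pi$ have total length
$m+\deg\mu$. It is zero if $\mu$ comes from no collection.

\medskip
\begin{theorem}[Legat and Hendrickx]\label{thm:main}
A separable network with $m=n_Bn_C$ is generically globally identifiable if and
only if $r(\mu)\neq0$ for some monomial $\mu$. If all repetitions vanish, it is
globally identifiable at no admissible $G$.
\end{theorem}

\medskip
\begin{pf}
Insert \eqref{eq:L} into the Leibniz formula for $\det L$. Choosing a bijection
and then one walk in each factor is choosing a bijective collection, so
\begin{equation}\label{eq:det}
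  \det L=\sum_\sigma\sgn(\sigma)\prod_\alpha L_{\sigma(\alpha)\alpha}
        = d^{\,m}\sum_\mu r(\mu)\,\mu .
\end{equation}
If all repetitions vanish, then $\det L=0$, and by Proposition~\ref{prop:L} the
network is identifiable nowhere.

Otherwise let $\mu_0$ have least degree among the monomials with nonzero
repetition. Since $d^{\,m}$ has constant term $1$, the coefficient of $\mu_0$
in \eqref{eq:det} is $r(\mu_0)\neq0$. So $\det L$ is a nonzero polynomial, and
by Proposition~\ref{prop:L} the network is identifiable outside its zero set.
\end{pf}

This completes the proof of the characterization. The rest of the section gives
an example and some consequences.

\medskip
\noindent\textbf{Example:} In Fig.~\ref{fig:ex}, put $s=G_{12}G_{21}$ and
$t=G_{23}G_{32}$. A walk from 2 to 4 is a sequence of round trips to 1 or 3,
followed by the unknown edge. Hence $r(s^it^j)=\binom{i+j}{i}$ and $d=1-s-t$,
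and \eqref{eq:det} reads
\begin{equation*}
  \det L = (1-s-t)\sum_{i,j\ge0}\binom{i+j}{i}s^it^j = 1 .
\end{equation*}
The characteristic polynomial of $G$ is $\lambda^2(\lambda^2-s-t)$, so points
with $s=1$ and $t=-1$ are admissible. There, every term of the series has
modulus at least one, and the series diverges in every ordering. Thus the bound
on the spectral radius does not by itself justify summing monomial by monomial
in stages (c) and (d). An analytic proof needs a further step, such as
restricting to small weights and using analytic continuation. The proof above
needs none, as it evaluates only polynomials.

\medskip
When the graph has cycles, Theorem~\ref{thm:main} can involve infinitely many
monomials, and \cite{LH23} asks whether the condition can be checked by an
algorithm. The proof shows that finitely many monomials suffice.

\medskip
\begin{corollary}\label{cor:finite}
A separable network with $n$ nodes and $m=n_Bn_C$ is generically globally
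identifiable if and only if $r(\mu)\neq0$ for some $\mu$ of degree at most
$m(n-2)$.
\end{corollary}

\medskip
\begin{pf}
The entries of $\adj(I-G)$ have degree at most $n-1$. By \eqref{eq:adj} those
of $L$ have degree at most $n-2$, so $\det L$ has degree at most $m(n-2)$. The
monomial $\mu_0$ in the proof of Theorem~\ref{thm:main} occurs in $\det L$, so
it obeys this bound.
\end{pf}

It is therefore enough to enumerate the bijective collections of total length
at most $m(n-1)$.

\medskip
The same argument covers separable networks with $m<n_Bn_C$. The matrix $L$ is
then tall, and Proposition~\ref{prop:L} holds with full column rank in place of
$\det L(x)\neq0$. Identity \eqref{eq:det} applies to each $m\times m$ minor.
Hence the network is generically globally identifiable if and only if, for some
set of $m$ pairs, the collections using exactly those pairs give some monomial
a nonzero repetition.

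\medskip
Finally, \cite{LH23} deduces a necessary condition for arbitrary graphs, using
\cite{LH20,LH21}. We include a proof for completeness. It follows their ideas,
and it is the only place where we use the rank theorem. The form we need is
this: if the derivative of a smooth map on an open subset of $\mathbb R^N$ has
constant rank $k$, then its nonempty level sets are submanifolds of dimension
$N-k$ \cite[Theorem 5.12]{Lee13}.

\medskip
\begin{corollary}\label{cor:any}
Consider a network on any graph, with $m=n_Bn_C$. If it is generically globally
identifiable, or only generically locally identifiable, then some monomial of
its decoupled network has nonzero repetition.
\end{corollary}

\medskip
\begin{pf}
The decoupled network is separable, with the same $m$, $n_B$ and $n_C$. Suppose
that all its repetitions vanish. Take an admissible $G$, put $T=(I-G)^{-1}$,
and give both copies the weights of $G$. For any nonzero weights on the edges
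between the copies, collected in a matrix $U$, the decoupled network has the
admissible matrix
$\left[\begin{smallmatrix}G&U\\0&G\end{smallmatrix}\right]$ and the data
$CTUTB$. By Theorem~\ref{thm:main} these data do not determine $U$. So
$CT\Delta TB=0$ for some $\Delta\neq0$ supported on the unknown edges.

Now $CT\Delta TB$ is the derivative of $C(I-G)^{-1}B$ in the direction
$\Delta$. Hence the derivative of
\begin{equation*}
  (x,u)\mapsto\bigl(x,\ C(I-G)^{-1}B\bigr),
\end{equation*}
viewed as a real smooth map, has a nontrivial kernel at every admissible point.
Its rank is maximal on a nonempty open set, and there the level sets have
positive dimension by the rank theorem. The network is thus locally
identifiable at no point of this open set, contrary to the hypothesis.
\end{pf}

\section{CONCLUSION}

For a separable network in the scalar model with $m=n_Bn_C$, the data are
$L(x)u/d(x)$ for a square polynomial matrix $L$, and
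$\det L=d^{\,m}\sum_\mu r(\mu)\mu$. These two facts come from one adjugate
identity and the Leibniz formula, and together they prove the theorem of Legat
and Hendrickx.

The degree bound makes their condition finite, but the resulting enumeration
can be exponentially long. A fast randomized test was given in \cite{LH20}. We
do not address whether an efficient deterministic test exists.

\end{document}
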